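\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{preview}{Theorem (informal version of Theorem~\ref{thm:decay})}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\AL}{\textsc{ActiveLocalize}}

\title{A Short Proof of the Convergence Theorem for\\ Active Localization with Single-Bit Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a controllable discrete-time linear system with all eigenvalues outside the unit circle, whose only sensor reports whether the state is within a given distance of an unknown landmark. The system starts within sensing range, and the priors on its initial state and on the landmark are bounded. Yuceel, Liberzon and Mitra proved that their algorithm \AL{} recovers the initial state at an exponential rate, under a condition that limits both the instability and the landmark uncertainty. We give a short, self-contained proof of this theorem for the same algorithm, under the same condition and with the same rates. One inner-product inequality replaces the analysis of spherical Voronoi cells, and the triangle inequality replaces the Jordan-block estimates. The argument also gives a weaker sufficient condition for a variant of the algorithm.
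\end{abstract}

\section{Introduction}\label{sec:intro}

How much a robot must sense in order to know where it is is a basic question in estimation and control. Standard localization methods draw on large amounts of sensor data~\cite{thrun}, while the theory of quantized control asks what can be done with finitely many output values~\cite{liberzon}. At the far end of this range is a sensor that returns one bit per time step.

In the setting of this paper, an agent follows known dynamics $x_{k+1}=Ax_k+Bu_k$ and learns at each step whether $x_k$ is within distance $r$ of a landmark $m$. It knows only that $x_0\in X_0$ and $m\in M$. It must choose its inputs and maintain a set $\hat X_0[k]$ that contains $x_0$ and shrinks to a point.

Liberzon and Mitra~\cite{LM} described the obstructions to such tasks through indistinguishable state--landmark pairs. Yuceel, Liberzon and Mitra~\cite{YLM} then showed that instability can remove these obstructions. Their algorithm \AL{} prunes $\hat X_0[k]$ at each positive measurement, and applies a recovery control when the signal is lost. The recovery control makes the sensing ball recurrent with bounded return time, a property studied for continuous-time systems in~\cite{SM}. The main result of~\cite{YLM}, Theorem~6.3, says that $\diam\hat X_0[k]$ decays exponentially when $A$ and $M$ satisfy the smallness condition~\eqref{eq:cond} below.

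The proof in~\cite{YLM}, which is the only one we know of, has two technical parts. For recovery, it bounds the angular width of spherical Voronoi cells, shows that the convex hull of some cell with its center fits in the sensing ball, and shows that each recovery move lands in its own such hull despite the state uncertainty. For decay, it estimates $\|(A^k-I)^{-1}\|$ by binomial and Neumann expansions on each Jordan block.

We show that neither part is needed. A recovery move consists of a planned step of length $r-\delta$ and an error of length at most $\delta$. Which cell it lands in does not matter. In the direction best aligned with the landmark, the planned step ends within $r-\delta$ of the landmark, so the actual move ends within $r$. For decay, a candidate initial state that survives a positive measurement at time $d$ is displaced by at most $2r$ between times $0$ and $d$. Thus $A^d$ maps the surviving candidates to a set of diameter at most $4r+\diam X_0$, and it remains to apply $A^{-d}$.

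The algorithm, the formula for where a recovery move lands, and the plan of proving recurrence and then comparing with time $0$ all come from~\cite{YLM}. The inner-product inequality is also classical. It is the computation behind Stone's cone lemma~\cite{stone,DGL}, and a version of it is applied to the points of a cell in the proof of~\cite[Proposition~2.5]{YLM}. Our contribution is to apply it to the shortened step itself, which removes the cells, and to shorten the decay argument. No result of~\cite{YLM} is assumed.

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:problem} states the problem. Sections~\ref{sec:est} and~\ref{sec:rec} prove one lemma each, on the estimator and on the recovery control. Section~\ref{sec:main} derives the recurrence and decay theorems. It also makes two points in the statements of~\cite{YLM} precise: how the steps between positive measurements are counted, and how the constant depends on $X_0$. Section~\ref{sec:ex} works out two examples.

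\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\Ball(c,\rho)$ for the closed ball with center $c$ and radius $\rho$, and $\oplus$ for the Minkowski sum. Put $\kappa_n=\sqrt{n/(2(n+1))}$.

We use two classical facts. First, if all eigenvalues of a square matrix have modulus less than $1$, then its powers tend to zero~\cite[Theorem~5.6.12]{HJ}. Second, every nonempty bounded set $S\subset\R^n$ lies in a closed ball of radius $\kappa_n\diam S$ (Jung's theorem~\cite{jung}). The second fact serves only to guarantee that the enclosing ball requested by the algorithm exists.

\subsection{Covers by Directions}

The recovery control tries finitely many directions in turn. We need one property of these directions.

\begin{definition}\label{def:cover}
Let $\alpha>0$. Unit vectors $p_1,\dots,p_N\in\R^n$ form an \emph{$\alpha$-cover} if for every $v\in\R^n$ there is an $i$ with $\langle p_i,v\rangle\ge\alpha\|v\|$. Their \emph{maximum alignment} is $\eta=\max_{i\ne j}\langle p_i,p_j\rangle$.
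\end{definition}

The directions in~\cite{YLM} generate a ``$\frac{\sqrt3}{2}$-SVP''. By definition, this means that they form a $\frac{\sqrt3}{2}$-cover, with strict inequality for $v\neq0$ and with $N$ minimal. We use neither strictness nor minimality. The hypothesis of the main theorem is written in terms of $\eta$, and the following observation translates it.

\begin{proposition}\label{prop:eta}
A $\frac{\sqrt3}{2}$-cover with maximum alignment $\eta$ is also a $\frac{3-\eta}{4}$-cover.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:eta}.
\end{proof}

\section{Problem Formulation}\label{sec:problem}

The state $x_k\in\R^n$ and the measurement $y_k$ obey
\begin{equation}\label{eq:sys}
x_{k+1}=Ax_k+Bu_k,\qquad
y_k=\begin{cases}1,&\|x_k-m\|\le r,\\0,&\text{otherwise.}\end{cases}
\end{equation}
The following assumptions hold throughout.
\begin{itemize}
\item The smallest modulus $\lambda_{\min}$ of an eigenvalue of $A$ exceeds $1$.
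\item The pair $(A,B)$ is controllable with index $\bar n$, so the Gramian $W=\sum_{l=0}^{\bar n-1}A^lB(A^lB)^\top$ is invertible.
\item The agent knows $A$, $B$, $r>0$, and bounded sets $X_0\ni x_0$ and $M\ni m$. These sets need not be polyhedra.
\item The first measurement is positive: $y_0=1$.
\end{itemize}
The goal is to choose the inputs and the sets $\hat X_0[k]\ni x_0$ so that $\diam\hat X_0[k]\to0$.

\begin{preview}
If $A$ and $M$ satisfy~\eqref{eq:cond}, then for every $a\in(1/\lambda_{\min},1)$ there is a constant $C$ such that \AL{} achieves $\diam\hat X_0[k]\le Ca^k$ for all $k\ge0$.
\end{preview}

For the inputs actually applied, let
\[
\xi_k(z)=A^kz+\sum_{l=0}^{k-1}A^{k-1-l}Bu_l
\]
be the state at time $k$ of the trajectory that starts from $z$. Then $x_k=\xi_k(x_0)$ and $\xi_k(z)-\xi_k(z')=A^k(z-z')$. Let $L_k=\{j\le k: y_j=1\}$, and note that $0\in L_k$.

\section{State Estimation from Positive Measurements}\label{sec:est}

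The estimator of~\cite{YLM} keeps an initial-state estimate $\hat X_0[k]$ and a landmark estimate $\hat M[k]$, starting from $\hat X_0[-1]=X_0$ and $\hat M[-1]=M$. If $y_k=0$, both are left unchanged. If $y_k=1$, it updates them and computes a current-state estimate $\hat Z[k]$ (denoted $\hat X_k[k]$ in~\cite{YLM}):
\begin{align}
\hat X_0[k]&=\bigl\{z\in\hat X_0[k-1]:\ \|\xi_k(z)-\xi_j(z)\|\le2r\ \text{ for all } j\in L_k\bigr\},\label{eq:X}\\
\hat Z[k]&=\xi_k(\hat X_0[k])\cap\bigl(\hat M[k-1]\oplus\Ball(0,r)\bigr),\label{eq:Z}\\
\hat M[k]&=\hat M[k-1]\cap\bigcap_{j\in L_k}\bigl(\xi_j(\hat X_0[k])\oplus\Ball(0,r)\bigr).\label{eq:M}
\end{align}
In~\cite{YLM}, the constraint in~\eqref{eq:X} for $j<k$ is written as an ellipsoid with center $\mu_{kj}=-(A^k-A^j)^{-1}(\xi_k(0)-\xi_j(0))$ and shape matrix $(A^k-A^j)^\top(A^k-A^j)/(4r^2)$. This is the same constraint, because $\xi_k(z)-\xi_j(z)=(A^k-A^j)(z-\mu_{kj})$.

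\begin{lemma}\label{lem:est}
For any inputs and any $k\ge0$, we have $x_0\in\hat X_0[k]\subseteq X_0$ and $m\in\hat M[k]\subseteq M$. If $y_k=1$, then also $x_k\in\hat Z[k]\subseteq M\oplus\Ball(0,r)$.
\end{lemma}
\begin{proof}
The inclusions hold because each update is an intersection. For the memberships, use induction on $k$. Only the case $y_k=1$ needs an argument. For every $j\in L_k$, the point $x_j=\xi_j(x_0)$ is within $r$ of $m$. Hence $\|x_k-x_j\|\le2r$, and $x_0$ survives~\eqref{eq:X}. It follows that $x_j\in\xi_j(\hat X_0[k])$, so $x_k$ belongs to~\eqref{eq:Z} and $m$ survives~\eqref{eq:M}.
\end{proof}

\section{Recovery Control}\label{sec:rec}

Suppose that $y_t=1$, that $x_t$ is known to lie in a ball $\Ball(c,\rho)$, and that an arbitrary input $u_t$ has been applied. The recovery control spends $\bar n$ steps on each of the directions $p_1,\dots,p_N$. Put
\[
\bar D=\max_{1\le k\le N\bar n}\|A^{k+1}-I\|,\qquad
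\tau_i=i\bar n+1,\qquad
\delta_i=\rho\,\|A^{\tau_i}-I\|\le\bar D\rho\qquad(1\le i\le N).
\]

\begin{definition}[{\cite[Definition~5.4]{YLM}}]\label{def:rcs}
The \emph{recovery control signal} (RCS) based at $t$ is given, for $1\le i\le N$ and $1\le j\le\bar n$, by
\[
u_{t+(i-1)\bar n+j}=(A^{\bar n-j}B)^\top W^{-1}g_i,\qquad
g_i=(r-\delta_i)p_i-(A^{\tau_i}-I)c-\sum_{l=0}^{(i-1)\bar n}A^{i\bar n-l}Bu_{t+l}.
\]
\end{definition}

\begin{lemma}\label{lem:rec}
Let $p_1,\dots,p_N$ be an $\alpha$-cover, let $x_t\in\Ball(m,r)\cap\Ball(c,\rho)$, and assume that
\begin{equation}\label{eq:small}
\bar D\rho\le\Bigl(1-\frac1{2\alpha}\Bigr)r .
\end{equation}
If the whole RCS is applied, then $x_{t+\tau_i}\in\Ball(m,r)$ for some $i\in\{1,\dots,N\}$.
\end{lemma}
\begin{proof}
We have $x_{t+\tau_i}=A^{\tau_i}x_t+\sum_{l=0}^{i\bar n}A^{i\bar n-l}Bu_{t+l}$. The last $\bar n$ terms of this sum add up to $WW^{-1}g_i=g_i$, and the sum inside $g_i$ cancels the other terms. So, for every $i$,
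\begin{equation}\label{eq:land}
x_{t+\tau_i}=x_t+(r-\delta_i)p_i+e_i,\qquad e_i=(A^{\tau_i}-I)(x_t-c),\qquad\|e_i\|\le\delta_i .
\end{equation}
Let $v=m-x_t$, choose $i$ with $\langle p_i,v\rangle\ge\alpha\|v\|$, and put $s=r-\delta_i$. By~\eqref{eq:small}, $2\alpha s\ge r\ge\|v\|$, and in particular $s>0$. Therefore $2s\langle p_i,v\rangle\ge\|v\|^2$, and
\[
\|sp_i-v\|^2=s^2-2s\langle p_i,v\rangle+\|v\|^2\le s^2 .
\]
Now~\eqref{eq:land} gives $\|x_{t+\tau_i}-m\|\le\|sp_i-v\|+\|e_i\|\le s+\delta_i=r$.
\end{proof}

\section{Combining Estimation and Recovery}\label{sec:main}

Algorithm~\ref{alg:AL} restates \AL{} in our notation. In~\cite{YLM}, the ball in line~\ref{line:ball} has the center of the smallest enclosing ball of $\hat Z[t]$ and the radius given by Jung's theorem. That is one of the choices allowed here. Theorem~\ref{thm:rec} shows that the RCS never runs out before the signal returns.

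\begin{algorithm}[ht]
\caption{\AL~\cite{YLM}}\label{alg:AL}
\For{$k=0,1,2,\dots$}{
observe $y_k$\;
\eIf{$y_k=1$}{
update the estimates by \eqref{eq:X}--\eqref{eq:M} and set $t\gets k$\;
choose a ball $\Ball(c,\rho)\supseteq\hat Z[t]$ with $\rho\le\kappa_n\diam\hat Z[t]$\;\label{line:ball}
apply an arbitrary input $u_k$\;
}{
keep the estimates and apply the input $u_k$ of the RCS based at $t$\;
}}
\end{algorithm}

\begin{theorem}[{cf.~\cite[Theorem~6.1]{YLM}}]\label{thm:rec}
Under the assumptions of Section~\ref{sec:problem}, let $p_1,\dots,p_N$ be a $\frac{\sqrt3}{2}$-cover with maximum alignment $\eta$, and suppose that
\begin{equation}\label{eq:cond}
\frac{\diam M}{r}\le\frac{1-\eta}{\bar D\,(3-\eta)}\sqrt{\frac{2(n+1)}{n}}-2 .
\end{equation}
Then \AL{} never sees more than $N\bar n$ consecutive zero measurements. In particular, $y_k=1$ infinitely often.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:eta}, the directions form an $\alpha$-cover with $\alpha=(3-\eta)/4$. Suppose that $y_t=1$ and that the next $N\bar n$ measurements are zero, so that the whole RCS is applied. Lemma~\ref{lem:est} gives $x_t\in\hat Z[t]\subseteq\Ball(c,\rho)$ and $\diam\hat Z[t]\le\diam M+2r$. By~\eqref{eq:cond},
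\[
\bar D\rho\le\bar D\kappa_n(\diam M+2r)\le\frac{1-\eta}{3-\eta}\,r=\Bigl(1-\frac1{2\alpha}\Bigr)r .
\]
Lemma~\ref{lem:rec} now gives a positive measurement at some time $t+\tau_i\le t+N\bar n+1$, so $y_{t+N\bar n+1}=1$. Since $y_0=1$, this covers every run of zeros.
\end{proof}

We can now prove the main theorem.

\begin{theorem}[{cf.~\cite[Theorem~6.3]{YLM}}]\label{thm:decay}
Assume the hypotheses of Theorem~\ref{thm:rec} and fix $a\in(1/\lambda_{\min},1)$. Then $K=\sup_{j\ge0}a^{-j}\|A^{-j}\|$ is finite, and \AL{} satisfies
\begin{equation}\label{eq:decay}
x_0\in\hat X_0[k],\qquad\diam\hat X_0[k]\le\min\{Ca^k,\ \diam X_0\}\qquad\text{for all }k\ge0,
\end{equation}
with $C=Ka^{-N\bar n}(4r+\diam X_0)$. For $k>N\bar n$, the bound also holds with $C=4rKa^{-N\bar n}/(1-a)$, which does not depend on $X_0$.
\end{theorem}
\begin{proof}
The eigenvalues of $(aA)^{-1}$ have modulus less than $1$, so its powers are bounded and $K<\infty$. Lemma~\ref{lem:est} gives $x_0\in\hat X_0[k]\subseteq X_0$.

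Let $d=\max L_k$. Then $\hat X_0[k]=\hat X_0[d]$, and $d\ge k-N\bar n$ by Theorem~\ref{thm:rec}. Take $z,z'\in\hat X_0[d]$ and put $h=z-z'$. By~\eqref{eq:X} with $j=0$, both $\xi_d(z)-z$ and $\xi_d(z')-z'$ have norm at most $2r$. Their difference $w=A^dh-h$ therefore has norm at most $4r$, and
\[
\|h\|=\|A^{-d}(w+h)\|\le Ka^d(4r+\diam X_0)\le Ka^{k-N\bar n}(4r+\diam X_0).
\]
This proves~\eqref{eq:decay}.

If $k>N\bar n$, then $d\ge1$. Iterating $h=A^{-d}(w+h)$ gives $h=\sum_{j\ge1}A^{-jd}w$, so $\|h\|\le4rKa^d/(1-a^d)\le4rKa^{k-N\bar n}/(1-a)$.
\end{proof}

\begin{remark}[Rates and constants]
The proof in~\cite{YLM} gives the rates $a=\lambda_{\min}^{-\gamma}$ with $0<\gamma<1$, which is the same range as ours. The constant displayed there does not involve $X_0$. At $k=0$, however, the bound reads $\diam X_0\le C$. So a bound valid for all $k\ge0$ requires $X_0$ to be bounded and $C$ to depend on it. The last sentence of Theorem~\ref{thm:decay} removes this dependence after the first $N\bar n$ steps.
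\end{remark}

\begin{remark}[Counting steps]\label{rem:gap}
Theorem~6.1 of~\cite{YLM} bounds the separation between successive positive measurements by $N\bar n$ steps. We read this as the number of steps strictly between them, which gives the inequality $d\ge k-N\bar n$ used in both proofs of decay. The two times themselves can differ by $N\bar n+1$, as Section~\ref{sec:ex} shows.
\end{remark}

\subsection{A Weaker Condition}

Lemma~\ref{lem:rec} does not involve $\eta$, and it allows covers coarser than $\frac{\sqrt3}{2}$. This gives the following by-product, which the proofs above do not use.

\begin{corollary}\label{cor:weak}
Under the assumptions of Section~\ref{sec:problem}, let $p_1,\dots,p_N$ be an $\alpha$-cover with $\alpha>\frac12$, and let $M\subseteq\Ball(c_M,\rho_M)$. Modify line~\ref{line:ball} of Algorithm~\ref{alg:AL} so that it always chooses the ball $\Ball(c_M,\rho_M+r)$. If
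\begin{equation}\label{eq:weak}
\bar D\,(\rho_M+r)\le\Bigl(1-\frac1{2\alpha}\Bigr)r ,
\end{equation}
then the conclusions of Theorems~\ref{thm:rec} and~\ref{thm:decay} hold for the modified algorithm. The hypotheses of Theorem~\ref{thm:rec} imply~\eqref{eq:weak} for a suitable choice of $\alpha$, $c_M$ and $\rho_M$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:weak}.
\end{proof}

\section{Examples}\label{sec:ex}

\paragraph{A run of $N\bar n$ zeros.}
Take $n=1$, $A=1.01$, $B=1$, $r=1$, $X_0=[-1,1]$, $M=\{0\}$ and $(p_1,p_2)=(1,-1)$. Then $N\bar n=2$, $\eta=-1$ and $\bar D=0.030301$, so~\eqref{eq:cond} holds. At time $0$, the algorithm chooses $c=0$ and $\rho=1$. Let $x_0=1$ and $u_0=1$. Then $x_1=2.01$, and~\eqref{eq:land} gives $x_2=2$ and $x_3=0.060602$. The measurements are $1,0,0,1$, so the bound in Theorem~\ref{thm:rec} is attained.

\paragraph{Fewer directions in the plane.}
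Take $n=2$, $A=\lambda I$ with $\lambda>1$, $B=I$, and let $M$ be a single point. The vertices of a regular hexagon form a $\frac{\sqrt3}{2}$-cover with $\eta=\frac12$. For these directions, \eqref{eq:cond} reads $\lambda^7-1\le\sqrt3/10$, which allows $\lambda$ up to about $1.023$. The four signed coordinate vectors form a $\frac1{\sqrt2}$-cover. For them, \eqref{eq:weak} with $\rho_M=0$ reads $\lambda^5-1\le1-1/\sqrt2$, which allows $\lambda$ up to about $1.052$. The bound on runs of zeros also drops from six to four.

\section{Conclusion}

Under condition~\eqref{eq:cond}, the convergence theorem of Yuceel, Liberzon and Mitra rests on two elementary estimates. The best aligned recovery step leaves just enough room for its own error, and the surviving candidates stay within bounded distance of each other under an expanding flow. Both~\eqref{eq:cond} and~\eqref{eq:weak} are sufficient conditions that restrict $A$ to be only mildly unstable. We have not determined the largest instability for which localization with this sensor is possible.

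\appendix
\section{Remaining Proofs}

\subsection{Proof of Proposition~\ref{prop:eta}}\label{app:eta}

If $n=1$, then both $1$ and $-1$ occur among the directions. They form a $1$-cover, and $(3-\eta)/4\le1$.

If $n\ge2$, take a unit vector at angle $60^\circ$ from $p_1$. Some $p_j$ is within $30^\circ$ of it. Then $j\ne1$, and the angle between $p_1$ and $p_j$ is at most $90^\circ$. Hence $\eta\ge0$, and $(3-\eta)/4\le3/4<\sqrt3/2$. \qed

\subsection{Proof of Corollary~\ref{cor:weak}}\label{app:weak}

If $y_t=1$, then $x_t\in\Ball(c_M,\rho_M+r)$, and~\eqref{eq:weak} is~\eqref{eq:small} for this ball. So Lemma~\ref{lem:rec} bounds the runs of zeros exactly as in Theorem~\ref{thm:rec}. The proof of Theorem~\ref{thm:decay} uses the controller only through this bound.

Now assume the hypotheses of Theorem~\ref{thm:rec}. Condition~\eqref{eq:cond} forces $\eta<1$, so $\alpha=(3-\eta)/4$ exceeds $\frac12$, and Proposition~\ref{prop:eta} shows that the directions form an $\alpha$-cover. By Jung's theorem, we may take $\rho_M=\kappa_n\diam M$. Since $2\kappa_n\ge1$, we have $\rho_M+r\le\kappa_n(\diam M+2r)$. The displayed inequality in the proof of Theorem~\ref{thm:rec} then gives~\eqref{eq:weak}. \qed

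\end{document}
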